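# A short proof of Talagrand's missing factor in Hoeffding's inequalities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – Talagrand improved Hoeffding's bounds for sums of independent random variables bounded by one, for deviations up to a small multiple of the variance, by a factor close to the Gaussian one. We give a short proof of his theorem, with explicit constants. The factor comes from one application of Stein's equation and one of the mean value theorem. The Berry–Esseen theorem is used only for the extension to variables that are bounded above and satisfy a third moment condition.

RÉSUMÉ. – Talagrand a amélioré les bornes de Hoeffding pour les sommes de variables indépendantes bornées par un, lorsque la déviation ne dépasse pas un petit multiple de la variance. Nous donnons une preuve courte de son théorème, avec des constantes explicites. Le théorème de Berry–Esseen ne sert que pour l'extension aux variables majorées vérifiant une condition de moment d'ordre trois.

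## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent centered random variables (r.v.), let $S=\sum_{i\le n}X_i$, and let $\sigma^2=ES^2>0$. The classical bounds on the tail of $S$ start from

$$P(S\ge t)\le M(t):=\inf_{u\ge0}Ee^{u(S-t)}.$$

Hoeffding [H, proof of Theorem 3] showed that if $X_i\le b$ for all $i$, then

$$M(t)\le e^{-nH(\sigma^2/n,\,b,\,t/n)}\qquad(0\le t<nb),\tag{1.1}$$

where

$$H(\rho^2,b,x)=\frac{\rho^2+bx}{b^2+\rho^2}\log\Big(1+\frac{bx}{\rho^2}\Big)+\frac{b^2-bx}{b^2+\rho^2}\log\Big(1-\frac xb\Big).$$

He also showed [H, proof of Theorem 1] that if $X_i=Y_i-EY_i$, where $0\le Y_i\le1$ and $\mu=n^{-1}\sum_i EY_i\in(0,1)$, then

$$M(t)\le e^{-nH(\mu(1-\mu),\,1-\mu,\,t/n)}\qquad(0\le t<n(1-\mu)).\tag{1.2}$$

The inequality $P(S\ge t)\le M(t)$ loses a factor even when $S$ is Gaussian. Let $Z$ be standard normal, and for $x\ge0$ put

$$g_x(w)=e^{-xw}1_{\{w\ge0\}},\qquad \theta(x)=Eg_x(Z)=e^{x^2/2}P(Z\ge x).$$

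For Gaussian $S$ the lost factor is $\theta(t/\sigma)$, which is of order $\sigma/t$ when $t\ge\sigma$. Talagrand [T] proved that nearly the same factor can be recovered for bounded summands. We give a simpler proof of his two theorems, stated here with numerical constants.

**THEOREM 1.1.** – *Suppose that $X_i\le b$ and $|X_i|\le B$ for all $i$. If $0\le t\le\sigma^2/(12B)$, then*

$$P(S\ge t)\le\Big(\theta\Big(\frac t\sigma\Big)+\frac{12B}{\sigma}\Big)e^{-nH(\sigma^2/n,\,b,\,t/n)}.$$

**THEOREM 1.2.** – *Let $Y_1,\dots,Y_n$ be independent with values in $[0,1]$. Put $\mu=n^{-1}\sum_iEY_i$, $\tau^2=n\mu(1-\mu)$ and $K=4800$. If $K\le t\le\tau^2/K$, then*

$$P\Big(\sum_{i\le n}Y_i\ge n\mu+t\Big)\le\Big(\theta\Big(\frac t\tau\Big)+\frac6\tau\Big)e^{-nH(\mu(1-\mu),\,1-\mu,\,t/n)}.\tag{1.3}$$

*Comments.* – 1) Both theorems follow from Theorem 3.2, which puts the factor in front of $M(t)$ itself and is proved from first principles. Hoeffding's results (1.1) and (1.2) serve only to replace $M(t)$ by an explicit expression.

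2) The closest earlier proofs are those of [T] and of Fan, Grama and Liu [F-G-L1], [F-G-L2]. These authors also obtain matching lower bounds, and the constants of [F-G-L1] are better than ours. All three papers tilt the measure by $e^{sS}$ and apply the Berry–Esseen theorem. They then estimate the Laplace transforms of the summands, bound $s$ from both sides, estimate the tilted variance, and conclude with a bound on $\theta'$. We keep the tilt. A short direct argument replaces the Berry–Esseen theorem, and Lemma 3.1 replaces all the remaining steps.

3) Bentkus [Be] and Pinelis [P] recover missing factors by comparison with extremal distributions. Their bounds need fewer assumptions, but carry a multiplicative constant larger than one.

4) The tools are known. The tilt goes back to Esscher and Cramér, and equation (2.4) is Stein's [S]. Our use of that equation is a stripped-down form of the bounded zero-bias argument of [G-R], [G] and [C-G-S, Chapter 5]. Stein's method is applied to moderate deviations in [C-F-S] and, under a tilted measure, in [L-L-L]. The hypothesis of Lemma 3.1 is a self-concordance condition in the sense of [Ba]. What we contribute is the way these tools are combined, in particular inequality (3.1), which makes it unnecessary to locate $s$.

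Section 2 compares the tilted sum with a Gaussian variable. Section 3 removes the parameters of the tilt and gives the main inequality, together with Talagrand's version for variables bounded above. Section 4 deduces Theorems 1.1 and 1.2.

## 2. THE APPROACH

All our variables are bounded above and have finite third moments. Hence

$$\psi(u)=\log Ee^{uS}=\sum_{i\le n}\log Ee^{uX_i}$$

is of class $C^3$ on $[0,\infty)$. Let $E_u$ denote expectation under the probability $dQ_u=e^{uS-\psi(u)}dP$. This density is a product, so the $X_i$ are independent under $Q_u$. Differentiation gives

$$\psi'(u)=E_uS,\qquad\psi''(u)=\sum_{i\le n}E_u(X_i-E_uX_i)^2,\qquad\psi'''(u)=\sum_{i\le n}E_u(X_i-E_uX_i)^3.\tag{2.1}$$

In particular $\psi'(0)=0$, $\psi''(0)=\sigma^2$ and $\psi''>0$.

Given $s\ge0$, put

$$t=\psi'(s),\qquad v=\sqrt{\psi''(s)},\qquad W=(S-t)/v.\tag{2.2}$$

Under $Q_s$ the r.v. $W$ has variance one, and it is the sum of the independent centered r.v. $\xi_i=(X_i-E_sX_i)/v$. By convexity of $\psi$ we have $M(t)=e^{\psi(s)-st}$. Therefore

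$$P(S\ge t)=E_s\big(e^{\psi(s)-sS}1_{\{S\ge t\}}\big)=M(t)\,E_sg_{sv}(W).\tag{2.3}$$

**PROPOSITION 2.1.** – *If each $X_i$ takes its values in an interval of length $L$, then*

$$E_sg_{sv}(W)\le\theta(sv)+\frac{9L}{2v}.$$

The idea is to widen the test function by the most that one summand can move $W$. After this, its jump at the origin causes no trouble.

*Proof.* – Put $g=g_{sv}$, $\delta=L/v$ and $h(y)=\sup_{|w-y|\le\delta}g(w)$. Thus $h(y)$ equals $0$ for $y<-\delta$, equals $1$ for $|y|\le\delta$, and equals $g(y-\delta)$ for $y>\delta$. The function $h-g$ is nonnegative with integral at most $2\delta$, and the normal density is less than $1/2$. So

$$\gamma:=Eh(Z)\le\theta(sv)+\delta.$$

The function

$$f(w)=e^{w^2/2}\int_{-\infty}^w(h(y)-\gamma)e^{-y^2/2}dy=-e^{w^2/2}\int_w^\infty(h(y)-\gamma)e^{-y^2/2}dy$$

satisfies

$$f'(w)=wf(w)+h(w)-\gamma,\tag{2.4}$$

where at $w=-\delta$ we take the right derivative. Since $|h-\gamma|\le1$, the two expressions for $f$ give

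$$|f(w)|\le\int_0^\infty e^{-|w|z-z^2/2}dz\le\min\Big(\frac32,\frac1{|w|}\Big),$$

and hence $|f'|\le2$. If $|y-w|\le\delta$, then $h(y)\ge g(w)$ and

$$yf(y)-wf(w)=(y-w)f(y)+w(f(y)-f(w))\ge-\delta\big(\tfrac32+2|w|\big).$$

By (2.4), it follows that

$$f'(y)\ge k(w):=wf(w)+g(w)-\gamma-\delta\big(\tfrac32+2|w|\big)\quad\text{whenever }|y-w|\le\delta.\tag{2.5}$$

We now work under $Q_s$. Put $W_i=W-\xi_i$, and let $\eta_i$ be a copy of $\xi_i$ independent of $(\xi_1,\dots,\xi_n)$. As $\xi_i$ is centered, the numbers $0,\xi_i,\eta_i$ lie in one interval of length $\delta$. So every point between $W_i$ and $W_i+\eta_i$ is within $\delta$ of $W$, and (2.5) gives

$$\eta_i\big(f(W_i+\eta_i)-f(W_i)\big)\ge\eta_i^2\,k(W).$$

Take expectations. The pair $(\eta_i,W_i+\eta_i)$ has the law of $(\xi_i,W)$, and $\eta_i$ is centered and independent of $(W_i,W)$. Thus

$$E_s\xi_if(W)\ge E_s\xi_i^2\;E_sk(W).$$

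Summing over $i$ gives $E_sWf(W)\ge E_sk(W)$. The term $E_sWf(W)$ cancels. Since $E_s|W|\le1$, we are left with

$$E_sg(W)\le\gamma+\tfrac72\delta\le\theta(sv)+\tfrac92\delta.\qquad\square$$

## 3. ESTIMATES

To pass from $\theta(sv)$ to $\theta(t/\sigma)$, we compare the reciprocals of the two arguments.

**LEMMA 3.1.** – *Let $s,t,v$ be as in (2.2), and suppose that $|\psi'''|\le L\psi''$ on $[0,s]$, where $L>0$. Then*

$$v^2\ge\sigma^2-Lt\qquad\text{and}\qquad\theta(sv)\le\theta\Big(\frac t\sigma\Big)+\frac L{2v}.$$

*Proof.* – The case $s=0$ is trivial, so let $s>0$. We have $\int_0^s|\psi'''|\le L\int_0^s\psi''=Lt$, so any two values of $\psi''$ on $[0,s]$ differ by at most $Lt$. Among these values are $\sigma^2$, $v^2$ and, by the mean value theorem, $t/s$. This gives the first claim, and also

$$t/s\le\min(\sigma^2,v^2)+Lt\le\sigma v+Lt.$$

Dividing by $tv$, we obtain

$$\frac1{sv}-\frac\sigma t\le\frac Lv.\tag{3.1}$$

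If $sv\ge t/\sigma$, the second claim holds because $\theta$ decreases. Otherwise $g_{sv}-g_{t/\sigma}$ is nonnegative, and its integral is the left side of (3.1). The claim follows because the normal density is less than $1/2$. $\square$

The main inequality follows at once.

**THEOREM 3.2.** – *Suppose that each $X_i$ takes its values in an interval of length $L$. If $0\le t<\sigma^2/L$, then*

$$P(S\ge t)\le\Big(\theta\Big(\frac t\sigma\Big)+\frac{5L}{\sqrt{\sigma^2-Lt}}\Big)M(t).$$

*Proof.* – Since $|X_i-E_uX_i|\le L$, (2.1) gives $|\psi'''|\le L\psi''$ on $[0,\infty)$. There is an $s\ge0$ with $\psi'(s)=t$. Indeed, otherwise $\psi'<t$ on $[0,\infty)$, while Lemma 3.1 gives $\psi''\ge\sigma^2-Lt>0$ there, which is impossible. For this $s$, (2.3), Proposition 2.1 and Lemma 3.1 give

$$\frac{P(S\ge t)}{M(t)}\le\theta(sv)+\frac{9L}{2v}\le\theta\Big(\frac t\sigma\Big)+\frac{5L}v,\qquad v^2\ge\sigma^2-Lt.\qquad\square$$

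*Remark.* – Let $X_i+p$ be Bernoulli with mean $p\in(0,1)$, so that $L=1$. At $t=n(1-p)=\sigma^2/p$ we have $P(S\ge t)=p^n=M(t)$ for every $n$. So for no $c>1$ can a factor less than one be gained throughout the range $t\le c\sigma^2/L$, however large $\sigma/L$ is.

Lemma 3.1 also gives the one-sided statement [T, Theorem 3.3], which is not needed for Theorems 1.1 and 1.2. For this statement alone we use, as [T] does, the Berry–Esseen theorem [F, Section XVI.5]: if the $\xi_i$ are independent and centered and $\sum E\xi_i^2=1$, then the distribution functions of $\sum\xi_i$ and $Z$ differ by at most $6\sum E|\xi_i|^3$.

**THEOREM 3.3.** – *Suppose that $X_i\le B$ and $E|X_i|^3\le BEX_i^2<\infty$ for all $i$. If $0\le t\le\sigma^2/(88B)$, then*

$$P(S\ge t)\le\Big(\theta\Big(\frac t\sigma\Big)+\frac{800B}\sigma\Big)M(t).$$

*Proof.* – By scaling, take $B=1$. For $0\le u\le1$ we have $e^{uX_i}/Ee^{uX_i}\le e$, since the denominator is at least one. Hence

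$$|\psi'''(u)|\le r(u):=\sum_{i\le n}E_u|X_i-E_uX_i|^3\le8\sum_{i\le n}E_u|X_i|^3\le8e\sigma^2\le22\sigma^2.$$

On $[0,1/44]$ we therefore have $\psi''\ge\sigma^2/2$ and $|\psi'''|\le r\le44\psi''$. In particular $t=\psi'(s)$ for some $s$ in this interval.

By the Berry–Esseen theorem, $Q_s(W\in J)\le P(Z\in J)+12r(s)/v^3$ for every interval $J$. Apply this to $J=\{g_{sv}>a\}$ and integrate over $0<a<1$. Using Lemma 3.1 with $L=44$, we get

$$E_sg_{sv}(W)\le\theta(sv)+\frac{528}v\le\theta\Big(\frac t\sigma\Big)+\frac{550}v.$$

Since $v\ge\sigma/\sqrt2$, the result follows from (2.3). $\square$

## 4. PROOFS OF THE THEOREMS

*Proof of Theorem 1.1.* – Apply Theorem 3.2 with $L=2B$. Here $\sigma^2-Lt\ge5\sigma^2/6$, so the error term is at most $12B/\sigma$. From $E(b-X_i)(B+X_i)\ge0$ we get $\sigma^2\le nbB$. Thus $t<nb$, and (1.1) applies. $\square$

*Proof of Theorem 1.2.* – Put $X_i=Y_i-EY_i$ and $y=t/\tau$. By concavity,

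$$\sigma^2\le\sum_{i\le n}EY_i(1-EY_i)\le\tau^2.$$

As in [T], we distinguish two cases according to the size of $\sigma^2/t$.

*Case 1: $\sigma^2\ge400t$.* Put $x=t/\sigma\ge y$. Theorem 3.2 with $L=1$ gives $P(S\ge t)\le(\theta(x)+6/\sigma)M(t)$. By (1.2), it is enough to prove

$$\theta(y)-\theta(x)\ge\frac6\sigma-\frac6\tau=\frac{6(x-y)}t.\tag{4.1}$$

We have $g_y(w)-g_x(w)\ge(x-y)wg_x(w)\ge0$ for all $w$. Also $xw+w^2/2\le1$ for $0\le w\le1/(1+x)$. Hence

$$\theta(y)-\theta(x)\ge\frac{x-y}{e\sqrt{2\pi}}\int_0^{1/(1+x)}w\,dw\ge\frac{x-y}{28(1+x^2)}.$$

Both $1$ and $x^2$ are at most $t/400$, so (4.1) follows.

*Case 2: $0\le\sigma^2<400t$.* Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $Ee^{uS}\le e^{u^2\sigma^2}$ for $0\le u\le1$. The choice $u=1/800$ gives

$$P(S\ge t)\le e^{-t/1600}.$$

We check that the right side of (1.3) is at least this large. The inequality $\log(1+z)\le z$ gives $nH(\mu(1-\mu),1-\mu,t/n)\le y^2$. Jensen's inequality gives $\theta(y)=\frac12Ee^{-y|Z|}\ge\frac12e^{-y}$. Now $y\le y^2+1/4$, and both $1$ and $y^2$ are at most $t/K$. So the right side of (1.3) is at least

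$$\tfrac12e^{-y-y^2}\ge e^{-1-2y^2}\ge e^{-3t/K}=e^{-t/1600}.\qquad\square$$
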